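# The Welfare Weight Selected by Fair Policy Targeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair Policy Targeting picks the least unfair treatment rule on an estimated Pareto frontier, and so lets the data decide how much each group's welfare counts. This paper asks how precisely that weight is determined. For maximum score rules with a smooth interior solution, we show that under root-$n$ slack the weight is asymptotically normal at rate $n^{3/16}(\log n)^{1/4}$. For stratified threshold rules without slack, it is asymptotically normal at rate $n^{1/6}(\log n)^{1/3}$. Both rates are far slower than the cube-root rate available at a fixed weight, and both carry over to each group's welfare. The normal limits arise from extreme values of the estimated frontier. The slack acts as a bandwidth: raising it to $n^{-2/5}$ reduces the error to $n^{-1/5}$, which is minimax optimal. We also give confidence intervals, and a two-step rule that attains the optimal rate while remaining fair and nearly efficient.

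*Keywords:* Fairness, Pareto Frontier, Welfare Weights, Cube-Root Asymptotics, Extreme Values.

## 1 Introduction

A planner who targets a program across two groups must decide how to weigh their welfare. Viviano and Bradic (2024) propose to let fairness decide. Each weight defines a Pareto optimal rule, and the planner adopts the weight whose rule is least unfair. The weight thus becomes an output of the analysis. In their application, female students make up about a quarter of the sample and receive weights between 0.38 and 0.92, depending on the specification.

What is the sampling error of such a number? The known guarantees show that the estimated rule is nearly efficient and nearly as fair as its target, up to errors of order $n^{-1/2}$. They do not say *where* on the frontier it lands. That location determines how the gains from the program are divided between the groups.

This paper derives the limit distribution of the selected weight. At an interior solution, unfairness is flat along the frontier but not across it. The estimated frontier is jagged, so the procedure selects a weight at which noise has pushed the frontier unusually far in the fair direction. A growing number of nearly independent deviations compete, and the location of the winner is asymptotically normal. Its spread depends on the slack allowed in the Pareto constraint.

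| Slack | Error of the weight | Result |
|---|---|---|
| $0$ (stratified thresholds) | $n^{-1/6}(\log n)^{-1/3}$ | normal limit |
| $n^{-\kappa}$, $2/5<\kappa<2/3$ | $n^{-1/4+\kappa/8}(\log n)^{-1/4}$ | normal limit |
| $n^{-1/2}$ (the original proposal) | $n^{-3/16}(\log n)^{-1/4}$ | normal limit |
| $n^{-2/5}$ | $n^{-1/5}$ | minimax optimal |

The slack was introduced to keep efficient rules from being excluded by chance. These results show that it also smooths the frontier. This suggests choosing the weight with a large slack and then choosing the rule with a small one.

Section 2 presents the decision problem and Section 3 the estimator. Section 4 contains the results, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

The decision problem and the estimator are due to Viviano and Bradic (2024), who bound the regret in unfairness. Kim et al. (2026) extend the method to interference, and Tanji, Vaiter and Laguel (2026) give algorithms for its analogue in prediction. Liu and Molinari (2024) develop inference on a fairness–accuracy frontier, and Fallah, Jordan and Ulichney (2025) bound the estimation error of such a frontier uniformly over weights. To our knowledge, neither a limit law nor a minimax rate was known for the selected weight.

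At a fixed weight, empirical welfare maximization is a cube-root problem (Kim and Pollard, 1990; Crippa, 2024). When the inner problem is smooth, a tuned parameter is typically root-$n$ normal (Dæhlen, Hjort and Hobæk Haff, 2026). The selected weight follows neither theory.

Our proofs use Gaussian extremes (Pickands, 1969) and the high-dimensional central limit theorem of Chernozhukov, Chetverikov and Kato (2017). The step from Gumbel maxima to their location is the continuous logit formula (Resnick and Roy, 1991; see also Davydov and Rotar, 2025). Our lower bound resembles that of Hasminskii (1979) for a mode.

Without slack, we need the extremes of a *linear combination* of the argmax processes of Groeneboom (1989). A single such process was treated by Hooghiemstra and Lopuhaä (1998) and Durot, Kulikov and Lopuhaä (2012), whose localization and blocking we follow. For combinations, we replace exact tail calculations with a convexity argument.

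## 2 Decision Problem

We observe $n$ independent copies of $(Y,D,X,S)$: an outcome, a binary treatment, covariates, and a binary sensitive attribute. Policies are maximum score rules
$$\pi_\theta=1\{Z\le V^\top\theta\},\qquad\theta\in\Theta\subset\mathbb R^d,$$
where $(Z,V)$ is a function of $(X,S)$ and $\Theta$ is compact. Group welfare and weighted welfare are
$$W_s(\theta)=\mathbb E[(Y(1)-Y(0))\pi_\theta\mid S=s],\qquad M_\alpha=\alpha W_1+(1-\alpha)W_0 .$$
Let $U(\theta)$ denote unfairness. One example is the prediction disparity $\mathbb E[\pi_\theta\mid S=0]-\mathbb E[\pi_\theta\mid S=1]$. The planner solves
$$\theta(\alpha)=\arg\max_\theta M_\alpha(\theta),\qquad F(\alpha)=U(\theta(\alpha)),\qquad\alpha^\star=\arg\min_{\alpha\in[0,1]}F(\alpha),$$
and adopts $\theta^\star=\theta(\alpha^\star)$. Write $H(\alpha)=-\nabla^2M_\alpha(\theta(\alpha))$ and $g(\alpha)=\nabla U(\theta(\alpha))$.

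**Assumption 2.1** (Regular frontier).

(i) $V$ is bounded, and $Z$ has a bounded density $f(z\mid v)$ given $V$.

(ii) For each $\alpha\in[0,1]$, $\theta(\alpha)$ is unique and interior, and $H(\alpha)$ is positive definite. The functions $W_0,W_1,U$ are $C^3$ near the curve $\theta([0,1])$.

(iii) The minimizer $\alpha^\star$ is unique and lies in $(0,1)$, with $F''(\alpha^\star)>0$ and $g(\alpha^\star)\ne0$.

By the implicit function theorem, $\theta(\cdot)$ and $F$ are $C^2$. We write $H$, $g$, $F''$ and $\dot\theta$ for the values of $H(\cdot)$, $g(\cdot)$, $F''(\cdot)$ and $\theta'(\cdot)$ at $\alpha^\star$. The first-order conditions give
$$H\dot\theta=\nabla(W_1-W_0)(\theta^\star),\qquad g^\top\dot\theta=0. \tag{1}$$
The condition $g\neq0$ says that efficiency and fairness conflict: unfairness could be reduced by leaving the frontier.

**Example 2.1** (Two regions). Let the groups have equal size, and let $V$ contain two region dummies. Three quarters of group 1 and one quarter of group 0 live in region 1. The score $Z$ is uniform on $[0,1]$ and independent of $(V,S)$, and $\Theta=[0,1]^2$. The treatment effect is $0.2+0.3S-Z$ in region 1 and $0.5+0.3S-Z$ in region 2. Then
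$$\theta_1(\alpha)=0.2+\frac{0.9\,\alpha}{1+2\alpha},\qquad\theta_2(\alpha)=0.5+\frac{0.3\,\alpha}{3-2\alpha}.$$
Prediction disparity equals $(\theta_2-\theta_1)/2$ and is positive on the whole frontier. Assumption 2.1 holds with $\alpha^\star=1/2$, $F''=0.45$ and $\dot\theta=(0.225,0.225)$. ∎

## 3 Estimation

Let $\Gamma_s$ be bounded scores with $W_s(\theta)=\mathbb E[\Gamma_s\pi_\theta]$, and put $\Gamma^\alpha=\alpha\Gamma_1+(1-\alpha)\Gamma_0$. Define $\hat W_s(\theta)$ as the sample mean of $\hat\Gamma_s\pi_\theta$, where $\hat\Gamma_s$ is cross-fitted over a fixed number of equal folds. Let $\hat M_\alpha=\alpha\hat W_1+(1-\alpha)\hat W_0$, and let $\hat U$ estimate $U$.

Given a slack $\varepsilon_n\ge0$, the feasible rules at weight $\alpha$ are
$$\hat\Theta(\alpha)=\{\theta\in\Theta:\hat M_\alpha(\theta)\ge\max\hat M_\alpha-\varepsilon_n\}.$$
Let $\mathcal A_n=\{k/(N+1):1\le k\le N\}$ with $N=\lceil\sqrt n\rceil$. Fair Policy Targeting returns
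$$(\hat\alpha,\hat\theta)\in\arg\min\{\hat U(\theta):\alpha\in\mathcal A_n,\ \theta\in\hat\Theta(\alpha)\}.$$
Our results hold for any measurable solution, and they allow an optimization error of $n^{-1/2}$. Viviano and Bradic take $\varepsilon_n=\lambda/\sqrt n$ in their theory and a slack near zero in their application.

**Assumption 3.1** (Nuisances). We have $\sup_\theta|\hat U-U|=O_P(n^{-1/2})$. In each fold,
$$\|\hat\Gamma_s-\Gamma_s\|_\infty=O_P(n^{-1/4}),\qquad\|\mathbb E[\hat\Gamma_s-\Gamma_s\mid X,S]\|_\infty=O_P(n^{-1/2}),$$
where the expectation is over a new observation.

With bounded outcomes and overlap, the conditions on the scores hold for inverse probability weighting in an experiment. Under unconfoundedness, they also hold for doubly robust scores whose nuisance functions converge uniformly at rate $n^{-1/4}$.

**Assumption 3.2** (Marginal individuals). Define
$$\sigma^2(z,v)=f(z\mid v)\,\mathbb E[(\Gamma^{\alpha^\star})^2\mid Z=z,V=v],\qquad\sigma^2(v)=\sigma^2(v^\top\theta^\star,v).$$
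There are $c,C>0$ such that, for all $z$, $v$ and $u>0$,
$$\sigma^2(v)>0,\qquad|\sigma^2(z,v)-\sigma^2(v)|\le C|z-v^\top\theta^\star|,\qquad P(|V^\top\dot\theta|\le u)\le Cu^c.$$

The last condition says that changing the weight moves almost everyone's eligibility cutoff. The assumption holds in Example 2.1 with a randomized treatment and binary outcomes whose means are smooth and lie in $(0,1)$.

## 4 Theoretical Analysis

### 4.1 Limit Distribution with Slack

Define
$$b=\sqrt{2g^\top H^{-1}g},\qquad w=-\frac2bH^{-1}g,\qquad K_0=\mathbb E[\sigma^2(V)\,|V^\top w|].$$
A planner who may give up $\varepsilon$ units of weighted welfare moves from $\theta^\star$ to about $\theta^\star+\sqrt\varepsilon\,w$. This reduces unfairness by about $b\sqrt\varepsilon$. We have $K_0>0$, since otherwise $M_{\alpha^\star}$ would be constant in direction $w$.

**Theorem 4.1** (Positive slack). *Let Assumptions 2.1, 3.1 and 3.2 hold. Let $\varepsilon_n=\lambda n^{-\kappa}$ with $\lambda>0$ and $2/5<\kappa<2/3$. Then*
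$$n^{1/4-\kappa/8}(\log n)^{1/4}\,(\hat\alpha-\alpha^\star)\ \Rightarrow\ \mathcal N\Big(0,\ \frac{b\sqrt{K_0}}{\lambda^{1/4}F''\sqrt{5\kappa-2}}\Big).$$

The proof is in Appendix A.2. To see where the exponent comes from, note that the Pareto constraint compares rules at distance $r=\sqrt{\varepsilon_n}$. The comparison uses about $nr$ observations, and it adds noise of size $(nr)^{-1/2}$ to $F$. Since $F$ is locally quadratic, its minimizer moves by about $(nr)^{-1/4}$.

### 4.2 Limit Distribution without Slack

Without slack, the noise in the frontier is not Gaussian. We treat *stratified threshold rules*, for which $V$ takes values in the standard basis $\{e_1,\dots,e_d\}$, as in Example 2.1. Here $H=\operatorname{diag}(H_j)$. Put
$$\sigma_j^2=P(V=e_j)\,\sigma^2(e_j),\qquad\omega=\Big(2\sum_{j=1}^d\frac{\sigma_j|g_j|^{3/2}}{H_j}\Big)^{2/3}.$$

**Theorem 4.2** (No slack). *Let Assumptions 2.1, 3.1 and 3.2 hold for stratified threshold rules. Let $0\le\varepsilon_n=O(n^{-\kappa})$ for some $\kappa>2/3$. Then*
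$$n^{1/6}(\log n)^{1/3}\,(\hat\alpha-\alpha^\star)\ \Rightarrow\ \mathcal N\Big(0,\ \frac{2^{1/3}\omega}{F''}\Big),$$
*and*
$$U(\hat\theta)-U(\theta^\star)=-(\omega+o_P(1))\Big(\frac{\log n}{4n}\Big)^{1/3}.$$

The proof is in Appendix A.3. The second statement concerns population unfairness. Even without slack, the selected rule is fairer than every rule on the true frontier with probability tending to one, because it exploits estimation error in the Pareto constraint.

### 4.3 Group Welfare and Inference

In either theorem, let $\tau_n$ be the stated asymptotic standard deviation of $\hat\alpha$, so that $(\hat\alpha-\alpha^\star)/\tau_n\Rightarrow\mathcal Z\sim\mathcal N(0,1)$.

**Corollary 1.** *Under the conditions of Theorem 4.1 or 4.2:*

*(i) $(\hat\theta-\theta^\star)/\tau_n\Rightarrow\dot\theta\,\mathcal Z$, and*
$$\frac1{\tau_n}\begin{pmatrix}W_1(\hat\theta)-W_1(\theta^\star)\\ W_0(\hat\theta)-W_0(\theta^\star)\end{pmatrix}\Rightarrow\dot\theta^\top H\dot\theta\begin{pmatrix}1-\alpha^\star\\-\alpha^\star\end{pmatrix}\mathcal Z.$$

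*(ii) Split the sample into a fixed number $k\ge2$ of equal parts and run the procedure on each. The Student interval with $k-1$ degrees of freedom, computed from the $k$ weights, has asymptotically exact coverage for $\alpha^\star$.*

By part (i), a rule that is efficient up to $n^{-1/2}$ still makes a random transfer of order $\tau_n$ between the groups. Each group loses with probability tending to one half. Part (ii) applies the device of Ibragimov and Müller (2010), and it requires no knowledge of the rate or the variance.

### 4.4 Upper and Lower Bounds

We next ask what any estimator can achieve. Fix an experiment $P_0$ with known propensity score, overlap and inverse probability scores, which satisfies Assumptions 2.1 and 3.2. Suppose also that:

- outcomes are binary, with $\mathbb E[Y(1)\mid X,S]$ bounded away from zero and one;
- $U$ depends only on the law of $(X,S)$, as prediction disparity does;
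- the densities $f_s(z\mid v)$ of $Z$ given $V=v$ and $S=s$ are $C^2$ in $z$, with uniformly bounded $C^2$ norms, within a fixed distance of $v^\top\theta([0,1])$.

Let $\mathcal P_\delta$ contain the laws obtained from $P_0$ by adding $\psi(Z,V)$ to $\mathbb E[Y(1)\mid X,S]$, where $\psi$ is $C^2$ in $z$ and $|\psi|,|\partial_z\psi|,|\partial_z^2\psi|\le\delta$.

**Theorem 4.3** (Minimax rate). *Let $\varepsilon_n=\lambda n^{-2/5}$ with $\lambda>0$. Under Assumptions 2.1 and 3.1, $\hat\alpha-\alpha^\star=O_P(n^{-1/5})$. For all sufficiently small $\delta>0$, this bound holds uniformly over $\mathcal P_\delta$, and there is $c>0$ such that*
$$\liminf_n\ \inf_{\check\alpha}\ \sup_{P\in\mathcal P_\delta}P\big(|\check\alpha-\alpha^\star(P)|\ge cn^{-1/5}\big)>0,$$
*where the infimum is over all estimators.*

The proof is in Appendix A.4. The rate is nonparametric because, by (1), $\alpha^\star$ depends on $H$. It therefore depends on the *slope* of the treatment effect at the eligibility cutoff.

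A slack of $n^{-2/5}$ gives up more welfare than the original proposal. A second optimization removes this cost.

**Corollary 2** (Two-step rule). *Let Assumptions 2.1 and 3.1 hold. Select $\tilde\alpha$ with slack $n^{-2/5}$. Then let $\tilde\theta$ minimize $\hat U$ over $\hat\Theta(\tilde\alpha)$, computed with slack $n^{-\kappa}$ for some $2/5\le\kappa<2/3$. Then*
$$\tilde\theta-\theta^\star=O_P(n^{-1/5}),\qquad\max M_{\tilde\alpha}-M_{\tilde\alpha}(\tilde\theta)=O_P(n^{-\kappa}),\qquad P\big(U(\tilde\theta)<U(\theta^\star)\big)\to1.$$

## 5 Conclusion

When fairness chooses the welfare weight, the division of welfare between groups is learned much more slowly than the frontier itself. We characterized this error and showed that a suitable slack makes its order optimal.

Several cases remain open. We have not treated corner solutions, kinks in unfairness, or binding capacity constraints such as the one in the original application. We give no limit law at $\kappa=2/5$ or $\kappa=2/3$. For general maximum score rules without slack, we prove only the bound $O_P(n^{-1/6}(\log n)^{1/3})$, in Lemma A.1. Finally, extreme-value limits can set in slowly, and we have not assessed the normal approximation in small samples.

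## Appendix A: Main Proofs

Write $\ell=\log n$. The positive constants $c,C$ may change between occurrences, and "w.h.p." means with probability tending to one. Decompose
$$\hat M_\alpha=M_\alpha+\mathcal E_\alpha+\mathcal R_\alpha,\qquad\mathcal E_\alpha(\theta)=(\mathbb P_n-P)\Gamma^\alpha\pi_\theta,$$
and put $\hat F(\alpha)=\inf_{\hat\Theta(\alpha)}U$. By Assumption 3.1,
$$\hat F(\hat\alpha)\le U(\hat\theta)\le\min_{\mathcal A_n}\hat F+O_P(n^{-1/2}).\tag{2}$$
By compactness and Assumption 2.1, for all $\alpha$ and $\theta$,
$$M_\alpha(\theta(\alpha))-M_\alpha(\theta)\ge c|\theta-\theta(\alpha)|^2,\qquad F(\alpha)-F(\alpha^\star)\ge c(\alpha-\alpha^\star)^2.\tag{3}$$

### A.1 Auxiliary Lemmas

**Lemma A.1.** *Let $\varepsilon_n\to0$. W.h.p., for all $\alpha,\theta,\theta'$, with $\Delta=|\theta-\theta'|+n^{-1/2}$,*
$$|\mathcal E_\alpha(\theta)-\mathcal E_\alpha(\theta')|\le\ell\sqrt{\Delta/n},\qquad|\mathcal R_\alpha(\theta)-\mathcal R_\alpha(\theta')|\le\ell\Delta/\sqrt n.$$
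*Moreover, w.h.p.,*
$$\sup_\alpha\sup_{\theta\in\hat\Theta(\alpha)}|\theta-\theta(\alpha)|+|\hat\alpha-\alpha^\star|^2\le C\big(\sqrt{\varepsilon_n}+n^{-1/3}\ell^{2/3}\big).$$

*Proof.* We use a standard consequence of Talagrand's inequality (see Giné and Koltchinskii, 2006). For a uniformly bounded class with polynomial uniform covering numbers, with probability at least $1-1/n$, every member $\phi$ satisfies
$$|(\mathbb P_n-P)\phi|\le C\big(\sqrt{\ell P\phi^2/n}+\ell/n\big).$$
The policies form a VC class and $P|\pi_\theta-\pi_{\theta'}|\le C|\theta-\theta'|$. This gives the first bound.

For the second, apply the same inequality within each fold, conditionally on the other folds. The centered part is $O_P(n^{-1/4})\sqrt{\ell\Delta/n}\le O_P(\sqrt\ell)\,\Delta/\sqrt n$. The mean is $O_P(n^{-1/2})\Delta$.

For $\theta\in\hat\Theta(\alpha)$ and $\theta'=\theta(\alpha)$, (3) now gives $c|\theta-\theta(\alpha)|^2\le\varepsilon_n+C\ell\sqrt{\Delta/n}$. This bounds $|\theta-\theta(\alpha)|$, and hence $\sup|\hat F-F|$. The bound on $\hat\alpha$ follows from (2) and (3). ∎

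For $\alpha$ in a fixed small neighborhood of $\alpha^\star$, define $b(\alpha)$ and $w(\alpha)$ from $g(\alpha)$ and $H(\alpha)$ as in Section 4.1. Put $r=\sqrt{\varepsilon_n}$, $\nu=(nr)^{-1/2}$ and
$$\xi(\alpha)=\sqrt{n/r}\,\big[\mathcal E_\alpha(\theta(\alpha)+rw(\alpha))-\mathcal E_\alpha(\theta(\alpha))\big].$$

**Lemma A.2.** *Let $\varepsilon_n=\lambda n^{-\kappa}$ with $2/5\le\kappa<2/3$. W.h.p., uniformly on this neighborhood, $|\xi(\alpha)|\le C\ell$ and*
$$\hat F(\alpha)=F(\alpha)-rb(\alpha)-\tfrac12\nu\,b(\alpha)\xi(\alpha)+O(r^2+\nu n^{-c}).$$

*Proof.* We suppress the argument $\alpha$ of $H,g,b,w$. Write $\theta=\theta(\alpha)+rt$ and $\eta=\nu/r$. Since $\kappa<2/3$, $\eta$ decays polynomially, and Lemma A.1 shows that feasible points have $|t|\le C$. Let
$$q(t)=\tfrac12t^\top Ht,\qquad e(t)=r^{-2}[\mathcal E_\alpha(\theta)-\mathcal E_\alpha(\theta(\alpha))].$$
Then $q(w)=1$, $g^\top w=-b$ and $e(w)=\eta\,\xi(\alpha)$. Lemma A.1 gives
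$$|e(t)-e(t')|\le\ell\eta\,(|t-t'|+n^{-1/6})^{1/2}.\tag{4}$$
In particular $|\xi|\le C\ell$.

Set $\delta=r+\eta n^{-c}$ with $c$ small. On bounded sets,
$$r^{-2}[\hat M_\alpha(\theta)-\hat M_\alpha(\theta(\alpha))]=-q(t)+e(t)+O(\delta).$$
By (4), the maximum of this function lies between $0$ and $C\{(\ell\eta)^{4/3}+\delta\}=O(\delta)$. So $q(t)\le1+e(t)+C\delta$ is necessary for feasibility, and $q(t)\le1+e(t)-C\delta$ is sufficient.

Let $\rho=\{1+e(w)-(C+1)\delta\}^{1/2}$. By (4), $|e(\rho w)-e(w)|\le\delta$. Hence $t=\rho w$ is feasible, and it has $g^\top t=-b\rho$.

Conversely, let $t$ be feasible with $g^\top t\le-b\rho$. Then
$$q(t-w)=q(t)+1+2g^\top t/b\le C(\ell\eta+r).$$
So (4) gives $|e(t)-e(w)|\le\delta$, and the Cauchy–Schwarz inequality gives
$$g^\top t\ge-b\sqrt{q(t)}\ge-b\{1+e(w)+(C+1)\delta\}^{1/2}.$$
Since $e(w)^2\le\delta$, the infimum of $g^\top t$ over feasible points is $-b\{1+e(w)/2\}+O(\delta)$. Finally, $U(\theta)=F(\alpha)+rg^\top t+O(r^2)$. ∎

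Call a sequence of random functions $Q_n$, defined on subsets of $\mathbb R$, a *Gumbel sequence* if it has the following two properties.

**(G1)** For disjoint nondegenerate compact intervals $J_1,\dots,J_k$ and real $z_1,\dots,z_k$,
$$P\big(\sup\nolimits_{J_i}Q_n\le z_i\text{ for all }i\big)\to\exp\Big(-\sum_i|J_i|e^{-z_i}\Big).$$

**(G2)** For each $a>0$,
$$\lim_{L\to\infty}\limsup_nP\big(Q_n(y)>ay^2\text{ for some }|y|\ge L\big)=0.$$

Both properties survive the addition of a uniformly $o_P(1)$ term.

**Lemma A.3.** *Let $Q_n$ be a Gumbel sequence, and let $d_n(y)=(1+o(1))y^2/2$ uniformly. Then $\sup(Q_n-d_n)=O_P(1)$. Any $\hat y_n$ that attains this supremum up to $o_P(1)$ converges in law to $\mathcal N(0,1)$.*

*Proof.* By (G1), an interval of length $\epsilon$ contains an exceedance of $z$ with limiting probability at most $\epsilon e^{-z}$. So (G1) extends to adjacent intervals.

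Fix $x$. Use (G2) to restrict to $[-L,L]$, and bound $d_n$ above and below by step functions. Refining the steps and letting $L\to\infty$ gives
$$P\Big(\sup_{y\le x}(Q_n-d_n)\le z,\ \sup_{y>x}(Q_n-d_n)\le z'\Big)\to\exp\Big(-\sqrt{2\pi}\,\big[\Phi(x)e^{-z}+(1-\Phi(x))e^{-z'}\big]\Big).$$
The limits are independent Gumbel variables. They tie with probability zero, and the first is the larger with probability $\Phi(x)$. ∎

Next let $B_1,\dots,B_d$ be independent two-sided Brownian motions, let $\beta_j>0$, and let $a\in\mathbb R^d$ be nonzero. Let $A_j(x)$ be the largest maximizer of $t\mapsto B_j(t)-\beta_j(t-x)^2$. Define
$$\zeta(x)=\sum_ja_j\{A_j(x)-x\},\qquad\omega=\Big(\sum_j|a_j|^{3/2}/\beta_j\Big)^{2/3}.$$
Each $A_j$ is nondecreasing. The process $A_j(x)-x$ is stationary, with marginal law that of $\beta_j^{-2/3}\mathbb C$, where $\mathbb C$ has Chernoff's distribution. The density of $\mathbb C$ is symmetric and asymptotic to
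$$C_1|t|\exp\big(-\tfrac23|t|^3-C_2|t|\big)\tag{5}$$
for positive constants $C_1,C_2$ (Groeneboom, 1989, Corollary 3.4).

**Lemma A.4.** *As $T\to\infty$, there are $u_T\sim\omega(\frac32\log T)^{1/3}$ such that, with $\gamma_T=2u_T^2/\omega^3$, the functions $\gamma_T\{\zeta(Ty)-u_T\}$ on $|y|\le C\log T$ form a Gumbel sequence.*

*Proof.* Put $m=(\log T)^{1/3}$, $\rho=m^{5/4}$, $R=m^{3/2}$ and $\Psi(u)=P(\sup_{[0,R]}\zeta>u)$.

*Step 1: a rough tail bound.* Write $\zeta(0)=\sum k_j\mathbb C_j$ with independent Chernoff variables $\mathbb C_j$ and $k_j=|a_j|\beta_j^{-2/3}$, so that $\|k\|_{3/2}=\omega$.

By Hölder's inequality, $\zeta(0)>u>0$ implies $\sum|\mathbb C_j|^3>(u/\omega)^3$. By (5), $\mathbb E\exp(\frac23|\mathbb C|^3)<\infty$. Hence $P(\zeta(0)>u)\le C\exp\{-\frac23(u/\omega)^3\}$. For a lower bound, require each $\mathbb C_j$ to exceed its value at the Hölder extremizer. By (5), this has probability $\exp\{-\frac23(u/\omega)^3-O(1+u)\}$.

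By monotonicity, the $j$th term of $\zeta$ on $[0,1]$ is at most $|a_j|$ plus its value at one endpoint: $1$ if $a_j>0$, and $0$ otherwise. By independence and stationarity, the sum of these endpoint values has the law of $\zeta(0)$. Thus
$$P(\zeta(0)>u)\le\Psi(u)\le\lceil R\rceil\,P(\zeta(0)>u-\|a\|_1).$$
It follows that, uniformly for $u$ of order $m$,
$$\log\Psi(u)=-\tfrac23(u/\omega)^3+O(m^2).\tag{6}$$
So $u_T=\inf\{u:\Psi(u)\le R/T\}$ has the stated size, and $\gamma_T\asymp m^2$.

*Step 2: tail ratios.* Assume without loss of generality that $a_1\ne0$. Let $P_\delta$ be the law under which $B_1$ has drift $2\beta_1\delta/a_1$. Completing the square shows that this drift replaces $A_1(x)$ by $A_1(x+\delta/a_1)$. By independence and stationarity, the process $\zeta$ under $P_\delta$ has the law of $\zeta+\delta$ under $P$.

Define $\bar\zeta$ like $\zeta$, but with each maximization restricted to $|t-x|\le\rho$. By (5) and monotonicity, for $|\delta|\le m$,
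$$P_\delta\big(\bar\zeta\ne\zeta\text{ somewhere on }[-T^2,T^2]\big)\le e^{-c\rho^3}.\tag{7}$$
Since $\rho^3\gg m^3$, this is negligible relative to the probabilities in (6).

The event $\mathcal B=\{\sup_{[0,R]}\bar\zeta>u_T\}$ depends only on Brownian increments in $[-\rho,R+\rho]$. Let $\mathcal G=(2\beta_1/a_1)\{B_1(R+\rho)-B_1(-\rho)\}$, whose variance is $O(R)$. The Cameron–Martin formula and (7) give, uniformly for $|\delta|\le m^{1/4}$,
$$L(\delta):=\log\mathbb E[1_{\mathcal B}\,e^{\delta\mathcal G}]=\log\Psi(u_T-\delta)+O(R\delta^2)+o(1).$$
By (6), at both points $\delta=\pm m^{1/4}$,
$$\frac{L(\delta)-L(0)}{\delta}=\gamma_T+O(m^{7/4}).$$
The function $L$ is convex, so the same estimate holds at every nonzero $\delta$ between these points. Also $R\delta^2\le m^{7/4}|\delta|$ there. Taking $\delta=-z/\gamma_T$ gives
$$\log\frac{\Psi(u_T+z/\gamma_T)}{\Psi(u_T)}=-(1+o(1))z+o(1)\tag{8}$$
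uniformly for $|z|\le z_T:=\gamma_Tm^{1/4}$. Together with the definition of $u_T$, this implies $\Psi(u_T)\sim R/T$.

*Step 3: blocking.* By (7), we may replace $\zeta$ by $\bar\zeta$, which is stationary and $2\rho$-dependent. Divide the line into blocks of length $R$, separated by gaps of length $2\rho$. The block suprema are independent. By (8), each exceeds $u_T+z/\gamma_T$ with probability $(1+o(1))e^{-z}R/T$.

A block contains $\lfloor R/(4\rho)\rfloor\to\infty$ independent copies of a gap. So a gap contains an exceedance with probability $o(R/T)$. The interval $TJ_i$ contains $(1+o(1))|J_i|T/R$ blocks, and (G1) follows.

Finally, (8) bounds the probability of an exceedance of $z\ge0$ on a unit $y$-interval by $Ce^{-\min(z,z_T)/2}$. Since $z_T\asymp(\log T)^{3/4}$, a union bound over $|y|\le C\log T$ gives (G2). ∎

### A.2 Proof of Theorem 4.1

Put
$$\Lambda_n=\tfrac12b\nu\sqrt{K_0},\qquad\tau_n^2=\frac{2\Lambda_n}{F''\sqrt{(5\kappa-2)\ell}},\qquad T=\frac{\tau_n}r.$$
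This $\tau_n$ is the standard deviation in the theorem, and $\log T\sim(5\kappa-2)\ell/8$. Since $\kappa>2/5$, we have $r\le\sqrt\nu\,n^{-c}$.

*Step 1: localization.* Compare $\hat\alpha$ with the grid point nearest $\alpha^\star$. By (2), (3) and Lemmas A.1 and A.2, w.h.p.,
$$c|\hat\alpha-\alpha^\star|^2\le C(r|\hat\alpha-\alpha^\star|+\nu\ell).$$
So $\hat\alpha$ lies in $I_n=\{\alpha\in\mathcal A_n:|\alpha-\alpha^\star|\le\tau_n\ell\}$. On $I_n$, Lemma A.2 becomes
$$\hat F(\alpha)=F(\alpha)-rb-\Lambda_n\,\xi(\alpha)/\sqrt{K_0}+O(\nu n^{-c}).\tag{9}$$

*Step 2: covariances.* The variable $\xi(\alpha)$ is a centered and normalized sum of $n$ copies of
$$r^{-1/2}\,\Gamma^\alpha\big(\pi_{\theta(\alpha)+rw(\alpha)}-\pi_{\theta(\alpha)}\big).$$
This summand is bounded by $Cr^{-1/2}$ and has mean $O(\sqrt r)$. On $I_n$, replacing $\Gamma^\alpha$, $w(\alpha)$ and $\sigma^2(z,v)$ by $\Gamma^{\alpha^\star}$, $w$ and $\sigma^2(v)$ changes the covariances by $O(n^{-c})$.

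Given $V$, the difference of policies is then a signed indicator of an interval for $Z$. The intervals for $\alpha$ and $\alpha'$ carry the same sign, and they overlap in length
$$\big(r|V^\top w|-|V^\top(\theta(\alpha)-\theta(\alpha'))|\big)_+ .$$
Outside an event of probability $O(n^{-c})$, we have $|V^\top\dot\theta|\ge(\tau_n\ell)^{1/2}$. In that case
$$V^\top(\theta(\alpha)-\theta(\alpha'))=(\alpha-\alpha')V^\top\dot\theta\,(1+O(n^{-c})).$$
Therefore, uniformly on $I_n$,
$$\operatorname{Cov}(\xi(\alpha),\xi(\alpha'))=K\Big(\frac{\alpha-\alpha'}r\Big)+O(n^{-c}),\qquad K(x)=\mathbb E\big[\sigma^2(V)(|V^\top w|-|x||V^\top\dot\theta|)_+\big].$$
The function $K/K_0$ is a mixture of triangular correlation functions. By Assumption 3.2, it is below one for $x\neq0$ and is $O(|x|^{-c})$ at infinity. By dominated convergence, it equals $1-C_0|x|+o(|x|)$ near zero for some $C_0>0$. Let $G$ be a continuous centered stationary Gaussian process with this covariance.

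*Step 3: extremes.* We use two published results.

(a) For such a process, $P(\sup_{[0,1]}G>u)\sim C_0u\varphi(u)$, where $\varphi$ is the normal density. If $u,T\to\infty$ with $TC_0u\varphi(u)\to\mu$, then $P(\sup_{[0,T]}G\le u)\to e^{-\mu}$ (Pickands, 1969; Leadbetter, Lindgren and Rootzén, 1983, Chapter 12).

(b) Consider a normalized sum of $n$ i.i.d. centered $p$-vectors whose coordinates are bounded by $B$ and have variances bounded above and away from zero. Consider also a centered Gaussian vector whose covariances differ from theirs by at most $\Delta$. The two probabilities of any rectangle differ by at most
$$C\big\{(B^2\log^7(pn)/n)^{1/6}+\Delta^{1/3}\log^{2/3}p\big\}$$
(Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1 and the Gaussian comparison in Remark 4.1).

Let $u_T\sim\sqrt{2\log T}$ solve $TC_0u\varphi(u)=1$. For $\alpha^\star+\tau_ny\in I_n$, define
$$Q_n(y)=u_T\big\{\xi(\alpha^\star+\tau_ny)/\sqrt{K_0}-u_T\big\}.$$
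The events in (G1), and the complements of those in (G2), are rectangles. Here $p\le N$ and $B^2/n=O(1/(nr))$. So by (b), we may replace $\xi(\alpha^\star+\tau_ny)/\sqrt{K_0}$ by $G(Ty)$.

Covariances between distinct intervals $TJ_i$ are $O(T^{-c})$, so (b) also lets us treat these intervals as independent. The grid has mesh at most $n^{-1/6}$ in the argument of $G$. By the Gaussian modulus of continuity, filling in the grid changes the suprema of $G$ by $O_P(n^{-c})$. Now (a) gives (G1). It also bounds the probability of an exceedance of $z\ge0$ on a unit $y$-interval by $C(1+z)e^{-z}$, which gives (G2).

*Step 4: conclusion.* By (2) and (9), $(\hat\alpha-\alpha^\star)/\tau_n$ maximizes $Q_n-d_n$ up to $o_P(1)$, where
$$d_n(y)=\frac{u_T}{\Lambda_n}\{F(\alpha^\star+\tau_ny)-F(\alpha^\star)\}.$$
Since $u_T\sim\frac12\sqrt{(5\kappa-2)\ell}$, we have $d_n(y)=(1+o(1))y^2/2$ uniformly. Lemma A.3 completes the proof. ∎

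### A.3 Proof of Theorem 4.2

Put $\tau_n^2=2^{1/3}\omega/(F''n^{1/3}\ell^{2/3})$ and $T=n^{1/3}\tau_n$, so that $\log T\sim\ell/6$. By Assumption 3.2, each $\dot\theta_j\ne0$. We can therefore label a threshold by the weight at which it is optimal:
$$\alpha=\alpha^\star+n^{-1/3}x,\qquad\vartheta_j(t)=\theta_j(\alpha^\star+n^{-1/3}t_j).$$
In these coordinates, $\theta(\alpha)$ corresponds to $t=(x,\dots,x)$. By Lemma A.1, w.h.p. we need only consider $|x|\le T\ell$ and $|t_j-x|\le\ell$. Set
$$s_j=\sigma_j|\dot\theta_j|^{1/2},\qquad\beta_j=\frac{H_j\dot\theta_j^2}{2s_j},\qquad a_j=-g_j\dot\theta_j.$$
With these values, the constants $\omega$ in Lemma A.4 and in the theorem agree.

*Step 1: Brownian approximation.* We construct independent Brownian motions $B_j$, on an extended probability space, such that uniformly on this range
$$n^{2/3}\big[\hat M_\alpha(\vartheta(t))-\hat M_\alpha(\theta(\alpha))\big]=\sum_js_j\big[B_j(t_j)-B_j(x)-\beta_j(t_j-x)^2\big]+O_P(n^{-c}).\tag{10}$$
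Taylor expansion of $M_\alpha$ gives the quadratic terms. By Lemma A.1, at a cost of $O_P(n^{-c})$ we may drop $\mathcal R_\alpha$, replace $\mathcal E_\alpha$ by $\mathcal E_{\alpha^\star}$, and round $t_j$ and $x$ to multiples of $n^{-1/12}$.

Rounding divides the relevant values of $(Z,V)$ into $O(n^{1/4}\ell)$ cells, each with probability $O(n^{-5/12})$. The noise in (10) is $n^{-1/3}$ times a signed sum of $O(n^{1/12}\ell)$ centered cell totals of $\Gamma^{\alpha^\star}$.

Replace the sample size by an independent Poisson$(n)$ variable. This adds or removes $O_P(\sqrt n)$ observations. By a Chernoff bound, uniformly over cells, only $O_P(n^{1/12})$ of them fall in any one cell. The resulting error in (10) is $O_P(n^{-1/6}\ell)$.

The centered totals are now independent compound Poisson variables with bounded jumps. The mean central limit theorem states that a sum of independent centered variables $\chi_i$ is within Wasserstein distance $\sum\mathbb E|\chi_i|^3/\sum\mathbb E\chi_i^2$ of the normal law with the same variance (Goldstein, 2010). By infinite divisibility, each total can thus be coupled to a normal variable with mean absolute error at most $C$, independently across cells. Summed over all cells, the error in (10) is $O_P(n^{-1/12}\ell)$.

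After multiplication by $n^{-1/3}$, the normal variables in stratum $j$ have variances $s_j^2n^{-1/12}\{1+O(n^{-1/6}\ell)\}$, by Assumption 3.2. Rescale them to have variance exactly $s_j^2n^{-1/12}$, multiply by $\operatorname{sgn}\dot\theta_j$, and interpolate their partial sums with Brownian bridges. This defines $s_jB_j$. The rescaling and the oscillation of $B_j$ within cells both cost $O_P(n^{-c})$. This proves (10).

*Step 2: comparison of maximizers.* W.h.p., $|A_j(x)-x|\le\ell$ throughout the range. Let $\delta=n^{-c}$ with $c$ small, so that $\delta$ exceeds the mesh of the grid in $x$. The right side of (10) is additive, and $n^{2/3}\varepsilon_n$ decays polynomially. Hence, w.h.p., each coordinate of a feasible $t$ maximizes $B_j(\cdot)-\beta_j(\cdot-x)^2$ up to $\delta^2$.

Compare $t_j$ with $A_j(x+\delta)$ under the two centers $x$ and $x+\delta$, and add the two optimality inequalities. The Brownian terms cancel, leaving
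$$2\beta_j\delta\,\{A_j(x+\delta)-t_j\}\ge-\delta^2.$$
The same argument applies at $x-\delta$. By monotonicity, whenever $|x'-x|\le\delta$,
$$A_j(x'-2\delta)-C\delta\le t_j\le A_j(x'+2\delta)+C\delta.$$
Taylor expansion gives $n^{1/3}\{F(\alpha)-U(\vartheta(t))\}=\sum a_j(t_j-x)+O(\delta)$. Therefore
$$\zeta^-(x')-C\delta\ \le\ n^{1/3}\{F(\alpha)-\hat F(\alpha)\}\ \le\ \zeta^+(x')+C\delta,\tag{11}$$
where $\zeta^\pm$ is obtained from $\zeta$ by shifting the argument of its $j$th term by $\pm2\delta\operatorname{sgn}a_j$. The terms are independent and stationary, so both $\zeta^+$ and $\zeta^-$ have the law of $\zeta$.

*Step 3: conclusion.* On the grid points $\alpha=\alpha^\star+\tau_ny$ with $|y|\le\ell$, define
$$Q_n(y)=\gamma_T\big[n^{1/3}\{F(\alpha)-\hat F(\alpha)\}-u_T\big],\qquad d_n(y)=\gamma_Tn^{1/3}\{F(\alpha)-F(\alpha^\star)\}.$$
Every $x'$ in the range is within $\delta$ of a grid point, and $\gamma_T\delta\to0$. So (11) and Lemma A.4 show that $Q_n$ is a Gumbel sequence.

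We have $u_T\sim\omega(\ell/4)^{1/3}$ and $\gamma_T\sim2^{-1/3}\ell^{2/3}/\omega$. Hence $d_n(y)=(1+o(1))y^2/2$ uniformly. By (2), Lemma A.3 gives the normal limit. It also gives
$$n^{1/3}\{U(\theta^\star)-U(\hat\theta)\}=u_T+O_P(1/\gamma_T),$$
which is the second claim. ∎

### A.4 Proof of Theorem 4.3

*Upper bound.* Here $\nu\asymp r^2\asymp n^{-2/5}$. The class $\{\pi_\theta-\pi_{\theta^\star}:|\theta-\theta^\star|\le\rho\}$ has an envelope with second moment $O(\rho)$. The VC maximal inequality (Kim and Pollard, 1990, Section 3) therefore gives
$$\mathbb E\sup_\alpha\sup_{|\theta-\theta^\star|\le\rho}|\mathcal E_\alpha(\theta)-\mathcal E_\alpha(\theta^\star)|\le C\sqrt{\rho/n}.$$
So $\mathbb E\sup_{|\alpha-\alpha^\star|\le2^kr}|\xi(\alpha)|\le C2^{k/2}$ for $k\ge0$. Summing with weights $2^{-k}$ shows that
$$\sup_\alpha\frac{|\xi(\alpha)|}{1+|\alpha-\alpha^\star|/r}=O_P(1).$$
Compare $\hat\alpha$ with the grid point nearest $\alpha^\star$, using (2), (3) and Lemma A.2. We obtain
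$$|\hat\alpha-\alpha^\star|^2\le O_P(1)\,(r|\hat\alpha-\alpha^\star|+r^2),$$
and hence $\hat\alpha-\alpha^\star=O_P(r)$.

For the law in $\mathcal P_\delta$ indexed by $\psi$,
$$\nabla(W_s^\psi-W_s)(\theta)=\mathbb E\big[V\,\psi(V^\top\theta,V)\,f_s(V^\top\theta\mid V)\ \big|\ S=s\big].\tag{12}$$
Thus $W_s^\psi-W_s$ is $O(\delta)$ uniformly on $\Theta$, and $O(\delta)$ in $C^3$ near the frontier. By the implicit function theorem, $\theta^\psi(\cdot)$ and $F^\psi$ approach $\theta(\cdot)$ and $F$ in $C^2$ as $\delta\to0$, uniformly in $\psi$. For small $\delta$, the constants in (3), in Lemmas A.1 and A.2, and in the argument above can therefore be chosen uniformly over $\mathcal P_\delta$.

*Lower bound.* Let $h=n^{-1/5}$. Let $\chi$ be smooth and compactly supported, with $\chi(0)=0$ and $\chi'(0)=1$. Define
$$k(v)=(v^\top H^{-1}g)(v^\top\dot\theta),\qquad\psi(z,v)=\delta'h^2\,\chi\Big(\frac{z-v^\top\theta^\star}h\Big)k(v).$$
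For small $\delta'>0$, the resulting law $P_\psi$ belongs to $\mathcal P_\delta$.

By (12), both welfare gradients at $\theta^\star$ are unchanged. Local strict concavity then gives $\theta^\psi(\alpha^\star)=\theta^\star$. The matrix $H$ becomes $H-\delta'hJ$, where
$$J=\sum_s\alpha_s\,\mathbb E\big[f_s(V^\top\theta^\star\mid V)\,k(V)VV^\top\mid S=s\big],\qquad\alpha_1=\alpha^\star,\quad\alpha_0=1-\alpha^\star.$$
Using (1),
$$(F^\psi)'(\alpha^\star)=g^\top(H-\delta'hJ)^{-1}H\dot\theta=\delta'h\sum_s\alpha_s\,\mathbb E\big[f_s(V^\top\theta^\star\mid V)\,k(V)^2\mid S=s\big]+O(h^2).$$
The sum is positive, because $K_0>0$ and $V^\top\dot\theta\ne0$ almost surely. Since $(F^\psi)''$ is bounded, $|\alpha^\star(P_\psi)-\alpha^\star(P_0)|\ge ch$.

The Kullback–Leibler divergence between the two samples is at most $Cn\,\mathbb E\psi^2\le C\delta'^2nh^5=C\delta'^2$. For small $\delta'$, Pinsker's inequality bounds their total variation distance by $1/2$. So every estimator errs by at least $ch/2$, with probability at least $1/4$, under one of the two laws. ∎

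### A.5 Proofs of the Corollaries

*Corollary 1.* By Lemma A.1, $\hat\theta=\theta(\hat\alpha)+o_P(\tau_n)$. From (1) and $\nabla M_{\alpha^\star}(\theta^\star)=0$,
$$\nabla W_1(\theta^\star)=(1-\alpha^\star)H\dot\theta,\qquad\nabla W_0(\theta^\star)=-\alpha^\star H\dot\theta.$$
The delta method gives (i). In (ii), the $k$ normalized weights converge to independent centered normal variables with a common positive variance. Their Student statistic therefore converges to $t_{k-1}$. ∎

*Corollary 2.* Let $r=n^{-\kappa/2}$. Theorem 4.3 gives $\tilde\alpha-\alpha^\star=O_P(n^{-1/5})$, and Lemma A.1 gives $\tilde\theta-\theta(\tilde\alpha)=O_P(r)$. The first two claims follow by Taylor expansion. Lemma A.2 is uniform in $\alpha$, so
$$U(\tilde\theta)=F(\tilde\alpha)-(b+o_P(1))\,r.$$
Since $F(\tilde\alpha)-F(\alpha^\star)=O_P(n^{-2/5})=o_P(r)$, the third claim follows. ∎
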